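# Cascade realizations of linear quantum systems for Gaussian state covariance assignment with the optimal number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many vacuum field channels a cascade of $N$ one-mode oscillators, connected in a prescribed order, needs in the worst case to generate an $N$-mode Gaussian state. The known construction applies to pure states and uses $N$ channels. We show that $N$ channels suffice for every Gaussian state, pure or mixed. For pure states, $N-1$ channels suffice if $N\ge2$, and $N-2$ suffice if $N\ge3$ and the state has no continuous local symmetry. Each of the three bounds is attained for every $N$ in its range. We also show that for $N\ge3$ almost every pure state needs at least $N-\sqrt{2N-1}$ channels, even if auxiliary oscillators are added to the cascade.

**Keywords:** Linear quantum system, Cascade realization, Covariance assignment, Gaussian state, Minimum rank.

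## 1. Introduction

In covariance assignment, one designs a stable stochastic system whose Lyapunov equation has a given solution [1]. For a linear quantum system this amounts to preparing a Gaussian state by dissipation, since a zero-mean Gaussian state is fixed by its covariance matrix. Such states are a basic resource in continuous-variable quantum information [2]. Koga and Yamamoto [3] parametrized all linear systems that prepare a given pure Gaussian state, and Nicacio, Paternostro and Ferraro [4] gave constructions for mixed states.

When the modes sit at distant sites, it is natural to require a *cascade*, in which the modes interact only through fields that visit them one after another [5, 6]. Pure entangled steady states of cascades were studied in [7]. The work closest to ours is that of Ma, Woolley, Petersen and Yamamoto [8], [9, Theorem 1]. They proved that every $N$-mode pure Gaussian state is generated by a cascade of $N$ one-mode oscillators, and their construction uses $N$ field channels. They noted in [8] that fewer channels are sometimes enough, and gave a one-channel cascade for the two-mode squeezed state. One-channel preparation under other structural constraints is treated in [10, 11].

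Every channel of a cascade is a transmission line through all the sites, so the number of channels is a basic cost. If arbitrary quadratic Hamiltonians are allowed, one channel suffices for any pure state [9, Remark 3]. For cascades we know of no general upper bound below $N$ and no general lower bound. For mixed states, the direct extension of the construction in [9] uses up to $2N$ channels.

In this paper we find the exact worst-case number of channels, with the order of the oscillators prescribed as in [9].

| Target state | Direct construction | Exact worst case |
|---|---|---|
| Any Gaussian state, $N\ge1$ | up to $2N$ | $N$ |
| Pure, $N\ge2$ | $N$ | $N-1$ |
| Pure with no continuous local symmetry, $N\ge3$ | $N$ | $N-2$ |

The upper bounds are Theorem 1, and their optimality is Theorem 2. The last row covers almost every pure state. Theorem 3 shows that a large saving is possible only for exceptional pure states: for $N\ge3$, almost every pure state needs at least $N-\sqrt{2N-1}$ channels.

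Three ideas are taken from elsewhere. The first upper bound uses complementarity in semidefinite programming to control a rank, which is a standard device [12]. What is specific here is that the cascade structure forces the dual solution to have large rank. The third upper bound uses a theorem of Friedland and Loewy on multiple eigenvalues [13]. The proof of Theorem 3 is a parameter count of the kind behind the Ledermann bound in factor analysis [14].

*Notation.* The transpose and the conjugate transpose are $A^\top$ and $A^\dagger$. The operations $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise, and $A\ge0$ means that $A$ is Hermitian positive semidefinite. We put $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\Theta=I_N\otimes J$. A $2N\times2N$ matrix $A$ is divided into $2\times2$ blocks $A_{jk}$. The algebra of real block lower triangular $2N\times 2N$ matrices is $\mathcal T$, and it has dimension $2N(N+1)$. All dimensions are real dimensions.

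## 2. Preliminaries

Let $\hat\xi_j=[\hat q_j\ \ \hat p_j]^\top$ be the quadratures of mode $j$, and stack them in a vector $\hat\xi$. The covariance matrices of zero-mean Gaussian states are the real symmetric matrices $V$ with

$$W\triangleq V+\tfrac i2\Theta\ge0 .$$

This condition implies $V>0$. We identify the state with $V$. The rank $n$ of $W$ lies between $N$ and $2N$, and $n=N$ exactly for pure states [2]. The pure states are parametrized analytically by the complex symmetric $N\times N$ matrices with positive definite imaginary part [9, Section 2]. They form a connected manifold of dimension $N^2+N$, and "almost every" refers to Lebesgue measure in these coordinates.

Consider a system with Hamiltonian $\frac12\hat\xi^\top M\hat\xi$, where $M$ is real symmetric, and coupling vector $C\hat\xi$, where $C\in\mathbb C^{K\times2N}$. It is driven by $K$ vacuum fields, called *channels*. The system *generates* $V$ if its drift matrix $A=\Theta(M+\operatorname{Im}(C^\dagger C))$ is Hurwitz and

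$$AV+VA^\top+\Theta\operatorname{Re}(C^\dagger C)\Theta^\top=0. \tag{1}$$

Let oscillator $G_j$ have Hamiltonian $\hat H_j=\frac12\hat\xi_j^\top M_j\hat\xi_j$ and coupling vector $\hat L_j=C_j\hat\xi_j$, with $C_j\in\mathbb C^{K\times2}$. By [6] (see [9, Lemma 2]), the cascade $G_N\lhd\cdots\lhd G_1$ has

$$C=[C_1\ \cdots\ C_N],\qquad M_{jj}=M_j,\qquad M_{jk}=M_{kj}^\top=\operatorname{Im}(C_j^\dagger C_k)\quad(j>k). \tag{2}$$

We write $\kappa(V)$ for the least $K$ such that a cascade of this form generates $V$.

For $A\in\mathcal T$, define

$$Q(A)\triangleq-(AW+WA^\top).$$

Since $\operatorname{Im}Q(A)$ is skew-symmetric,

$$\operatorname{tr}(V^{-1}Q(A))=-2\operatorname{tr}A. \tag{3}$$

**Lemma 1.** *The number $\kappa(V)$ is the least rank of $Q(A)$ over all Hurwitz $A\in\mathcal T$ with $Q(A)\ge0$.*

*Proof.* The matrix $\operatorname{Im}(C^\dagger C)$ is skew-symmetric. Hence the off-diagonal conditions in (2) say exactly that the blocks of $M+\operatorname{Im}(C^\dagger C)$ above the diagonal vanish, that is, $A\in\mathcal T$. Also $A\Theta+\Theta A^\top=-2\Theta\operatorname{Im}(C^\dagger C)\Theta^\top$. So (1) is equivalent to

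$$Q(A)=\Theta C^\dagger C\Theta^\top, \tag{4}$$

and a $K$-channel cascade generating $V$ gives an admissible $A$ with $\operatorname{rank}Q(A)\le K$.

Conversely, let $A$ be admissible with $\operatorname{rank}Q(A)=K$. Choose $C\in\mathbb C^{K\times2N}$ satisfying (4). The imaginary part of (4) shows that $\operatorname{Im}(C^\dagger C)$ is the skew-symmetric part of $\Theta^\top A$. Let $M$ be the symmetric part of $\Theta^\top A$. Then $(M,C)$ has drift matrix $A$, so it is a cascade, and it generates $V$. ∎

**Remark 1.** The choice $A=-I$ gives $Q(A)=2W$ and uses $n$ channels. For pure states this is the construction of [9]. A scalar drift matrix is also used for mixed states in [4].

If $T\in\mathcal T$ is invertible, then replacing $(W,A)$ by $(TWT^\top,TAT^{-1})$ replaces $Q(A)$ by $TQ(A)T^\top$. In particular, symplectic transformations of single modes do not change $\kappa$.

We call $V$ *indecomposable* if the modes cannot be split into two nonempty sets with no correlations between them. The sets need not be intervals. Every state is a product of indecomposable factors. Taking direct sums in Lemma 1 shows that $\kappa$ of a product is at most the sum of the values of $\kappa$ on its factors.

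**Lemma 2.** *Let $V$ be indecomposable. If $A\in\mathcal T$ and $0\ne Q(A)\ge0$, then $A$ is Hurwitz.*

*Proof.* We have $AV+VA^\top\le0$ and $V>0$, so $e^{tA}$ is bounded for $t\ge0$. Thus $A$ has no eigenvalue in the open right half-plane, and its imaginary eigenvalues are semisimple. Let $P$ be the spectral projection for the imaginary eigenvalues. It is a real polynomial in $A$, so $P\in\mathcal T$.

If $v^\dagger A=i\omega v^\dagger$ with $\omega$ real, then $v^\dagger Q(A)v=0$, and so $v^\dagger Q(A)=0$. Hence $PQ(A)=0$. The matrix $X=PW(I-P)^\top$ therefore satisfies $AX+XA^\top=0$, and

$$X=(e^{tA}P)\,W\,(e^{tA}(I-P))^\top\to0\qquad(t\to\infty).$$

So $X=0$. Then $PW=PWP^\top$ is Hermitian, which gives $PW=WP^\top$.

Taking imaginary parts, $P=\Theta P^\top\Theta^\top$. The right side is block upper triangular, so $P$ is block diagonal. Each diagonal block equals its adjugate and is idempotent, so it is $0$ or $I_2$. Now $X=0$ and indecomposability give $P=0$ or $P=I$. The second case contradicts $PQ(A)=0$. ∎

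Next we take account of the kernel of $W$. Let $\mathcal T_W$ be the space of all $A\in\mathcal T$ that map the range of $W$ into itself. If $Q(A)\ge0$ and $Wv=0$, then $v^\dagger Q(A)v=0$, so $0=v^\dagger Q(A)=-v^\dagger AW$. Hence

$$A\in\mathcal T,\quad Q(A)\ge0\quad\Longrightarrow\quad A\in\mathcal T_W. \tag{5}$$

Write $W=FF^\dagger$, where $F\in\mathbb C^{2N\times n}$ has a left inverse $F^+$. Choose $E\in\mathbb C^{(2N-n)\times2N}$ whose kernel is the range of $F$. Then

$$\mathcal T_W=\{A\in\mathcal T:EAF=0\}. \tag{6}$$

For $A\in\mathcal T_W$ we have

$$Q(A)=F\,X(A)\,F^\dagger,\qquad X(A)\triangleq-F^+AF-(F^+AF)^\dagger .$$

Thus $\mathcal L\triangleq X(\mathcal T_W)$ is a space of Hermitian $n\times n$ matrices, and it contains $I_n=X(-\frac12I)$. By Lemmas 1 and 2, for indecomposable $V$,

$$\kappa(V)=\min\{\operatorname{rank}X:\ X\in\mathcal L,\ 0\ne X\ge0\}. \tag{7}$$

We say that $V$ has a (continuous) *local symmetry* if it is left invariant by the evolution under some nonzero Hamiltonian $\sum_j\frac12\hat\xi_j^\top M_j\hat\xi_j$. This happens exactly when $Q(A)=0$ for some nonzero $A\in\mathcal T$. Indeed, the imaginary part of $Q(A)=0$ reads $A=\Theta A^\top\Theta$. It forces $A$ to be block diagonal with blocks $JM_j$, where $M_j$ is symmetric. The real part is then the invariance of $V$.

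If the diagonal blocks of $V$ are multiples of $I_2$, which single-mode transformations can always arrange, the real part also gives

$$A\in\mathcal T,\quad Q(A)=0\quad\Longrightarrow\quad A=\operatorname{diag}[\theta_1J,\dots,\theta_NJ],\quad\theta_j\in\mathbb R. \tag{8}$$

Every one-mode state has a local symmetry.

Finally, we need two known facts about spaces of Hermitian matrices.

**Lemma 3.** *Let $\mathcal L$ be a real vector space of Hermitian $n\times n$ matrices that contains $I_n$.*

*(i) If a linear functional on $\mathcal L$ is nonnegative on the positive semidefinite members of $\mathcal L$, then it has the form $X\mapsto\operatorname{tr}(\Phi X)$ with $\Phi\ge0$.*

*(ii) If $n\ge3$ and $\dim\mathcal L\ge2n$, then $\mathcal L$ contains a nonzero positive semidefinite matrix of rank at most $n-2$.*

Part (i) is strong duality for a strictly feasible semidefinite program [15]. Part (ii) is a special case of the Hermitian theorem of Friedland and Loewy [13], and a short proof is given in the Appendix.

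## 3. Cascade realizations with few channels

### 3.1 The realization theorem

The following result extends [9, Theorem 1] to all Gaussian states and lowers the number of channels for pure states.

**Theorem 1.** *Let $V$ be an $N$-mode Gaussian state. Then $V$ is generated by a cascade of $N$ one-mode oscillators, in the prescribed order, with at most*

*(a) $N$ channels;*

*(b) $N-1$ channels, if $V$ is pure and $N\ge2$;*

*(c) $N-2$ channels, if $V$ is pure, $N\ge3$, and $V$ has no local symmetry.*

*Proof.* We may assume that the diagonal blocks of $V$ are multiples of $I_2$.

(a) By subadditivity, we may assume that $V$ is indecomposable. Put $D=\operatorname{diag}[1,2,\dots,2N]$ and consider the problem

$$\text{maximize }\operatorname{tr}(DA)\quad\text{subject to}\quad A\in\mathcal T,\quad Q(A)\ge0,\quad\operatorname{tr}A=-1. \tag{9}$$

A negative multiple of $I$ is feasible. By (3), the feasible matrices $Q(A)$ form a compact set. By (8), both $\operatorname{tr}A$ and $\operatorname{tr}(DA)$ are linear functions of $Q(A)$. So a maximizer $A_*$ exists, and $Q(A_*)\ne0$ by (3). We show that $\operatorname{rank}Q(A_*)\le N$.

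Let $\mu=-\operatorname{tr}(DA_*)$ and $\ell(A)=\operatorname{tr}((\mu I-D)A)$. Then $\ell(A_*)=0$, and by scaling, $\ell(A)\ge0$ whenever $Q(A)\ge0$. On $\mathcal T_W$, the functional $\ell$ depends only on $X(A)$. Lemma 3(i) gives $\Phi\ge0$ such that

$$\ell(A)=\operatorname{tr}(\Phi X(A))=-2\operatorname{Re}\operatorname{tr}(\Phi F^+AF),\qquad A\in\mathcal T_W.$$

In particular $\operatorname{tr}(\Phi X(A_*))=0$. Both factors are positive semidefinite, so

$$\operatorname{rank}Q(A_*)\le n-\operatorname{rank}\Phi. \tag{10}$$

By (6), a real linear functional on $\mathcal T$ that vanishes on $\mathcal T_W$ has the form $A\mapsto\operatorname{Re}\operatorname{tr}(\Lambda EAF)$ for some $\Lambda\in\mathbb C^{n\times(2N-n)}$. (If $n=2N$, this term is absent.) Therefore, for a suitable $\Lambda$, the matrix $\Psi=F(\Lambda E-2\Phi F^+)$ satisfies

$$\operatorname{tr}((\mu I-D)A)=\operatorname{tr}((\operatorname{Re}\Psi)A)\qquad\text{for all }A\in\mathcal T.$$

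It follows that the blocks of $\operatorname{Re}\Psi$ on and above the diagonal agree with those of $\mu I-D$. So $\operatorname{Re}\Psi$ is lower triangular, with diagonal entries $\mu-1,\dots,\mu-2N$. At most one of these is zero. Since $\operatorname{Re}\Psi=\frac12(\Psi+\overline\Psi)$, we get

$$2N-1\le\operatorname{rank}\operatorname{Re}\Psi\le2\operatorname{rank}\Psi\le2\,(2N-n+\operatorname{rank}\Phi).$$

Ranks are integers, so $\operatorname{rank}\Phi\ge n-N$. By (10), $\operatorname{rank}Q(A_*)\le N$. Lemmas 2 and 1 now give (a).

(b) Here $n=N$, and (6) imposes $2N^2$ real conditions. Hence

$$\dim\mathcal T_W\ge2N(N+1)-2N^2=2N. \tag{11}$$

Suppose first that $V$ is indecomposable. By (8), the kernel of the map $A\mapsto X(A)$ has dimension at most $N$, so $\dim\mathcal L\ge N\ge2$. Take a nonscalar $X\in\mathcal L$. Then $X-\lambda_{\min}(X)I_N$ is nonzero, positive semidefinite and singular, so (7) gives $\kappa(V)\le N-1$.

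The factors of a pure state are pure. If some indecomposable factor of $V$ has at least two modes, we apply the preceding case to it and part (a) to the other factors. Otherwise $V$ is the vacuum, and $W=I_N\otimes W_0$ with $W_0=\frac12(I_2+iJ)$ of rank one. Let $T_0$ be the lower triangular $N\times N$ matrix with entries $1$ on the diagonal and $2$ below it. Then $A=-T_0\otimes I_2$ is Hurwitz, and $Q(A)=(T_0+T_0^\top)\otimes W_0$ is positive semidefinite of rank one. So $\kappa(V)=1\le N-1$.

(c) Suppose first that $V$ is indecomposable. As there is no local symmetry, $A\mapsto X(A)$ is injective, and $\dim\mathcal L\ge2N$ by (11). Lemma 3(ii) and (7) give $\kappa(V)\le N-2$.

If $V$ is decomposable, none of its factors has a local symmetry, so each has at least two modes. There are at least two factors, and by (b) each needs at least one channel fewer than its number of modes. ∎

**Remark 2.** The proof of (a) is a design procedure. For each indecomposable factor, solve the semidefinite program (9). Any optimal solution will do. The coupling matrices are then read off from (4), and $M_j$ is the symmetric part of $J^\top A_{jj}$.

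### 3.2 Examples

**Example 1.** Take the thermal state $V=\nu I_2$ with $\nu>\frac12$. The usual thermal reservoir uses two Lindblad operators. Put $s=\sqrt{1-1/(4\nu^2)}$ and $c=\sqrt{2\nu(1-s)}$, and choose

$$\hat H=-\tfrac s2(\hat q\hat p+\hat p\hat q),\qquad\hat L=c\,\hat q+ic^{-1}\hat p.$$

The drift matrix is $-\operatorname{diag}[1+s,\,1-s]$. The last term in (1) is $\operatorname{diag}[c^{-2},c^2]=2\nu\operatorname{diag}[1+s,\,1-s]$. So one channel generates the state.

**Example 2.** Let $\Pi$ be the $3\times3$ matrix with all entries $\frac13$, and let $Y=e^{2\alpha}\Pi+e^{-2\alpha}(I_3-\Pi)$ with $\alpha$ real. Consider the pure state

$$V=\tfrac12\,Y^{-1}\otimes\operatorname{diag}[1,0]+\tfrac12\,Y\otimes\operatorname{diag}[0,1].$$

This is the three-mode GHZ-type state of [16], up to single-mode rotations. The construction in [9] uses three channels for it. A one-channel cascade is given by

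$$\hat H_1=\sqrt2(\hat q_1^2+\hat p_1^2),\qquad\hat H_2=0,\qquad\hat H_3=-\sqrt2(\hat q_3^2+\hat p_3^2),$$

$$\hat L_j=\tfrac1{\sqrt3}\left[(e^{\alpha}+i\eta_je^{-\alpha})\hat q_j+(ie^{-\alpha}-\eta_je^{\alpha})\hat p_j\right],\qquad(\eta_1,\eta_2,\eta_3)=\sqrt2\,(1,-2,1).$$

By (2), its drift matrix is $A=-A_0\otimes I_2-2\sqrt2\,B_0\otimes J$, where

$$A_0=\begin{bmatrix}1&0&0\\-2&3&0\\2&-2&1\end{bmatrix},\qquad B_0=\begin{bmatrix}-1&0&0\\-1&0&0\\0&1&1\end{bmatrix}.$$

The eigenvalues of $A$ are $-3$ and $-1\pm2\sqrt2\,i$, whatever the squeezing $\alpha$. Equation (1) follows by substitution, using $A_0Y=YA_0$ and $YB_0Y=B_0$.

## 4. Lower bounds on the number of channels

### 4.1 Optimality of the realization theorem

**Theorem 2.** *With the order of the oscillators prescribed, each bound in Theorem 1 is attained:*

*(a) for every $N\ge1$, some Gaussian state has $\kappa(V)=N$;*

*(b) for every $N\ge2$, some pure Gaussian state has $\kappa(V)=N-1$;*

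*(c) for every $N\ge3$, there is a nonempty open set of pure Gaussian states with no local symmetry and with $\kappa(V)=N-2$.*

All three parts come from one family of states. We choose the range of $W$ so that the admissible drift matrices become block diagonal, and then correlate the first block with each of the others.

**Lemma 4.** *Let $N\ge1$, $m\in\{0,1\}$ and $n=N+m\ge2$. For all sufficiently small $\varepsilon>0$ and $\delta\ge0$, there is an $N$-mode Gaussian state $V_{\varepsilon,\delta}$ with $\operatorname{rank}W=n$ and the following properties.*

*(i) $\dim\mathcal T_W=2n$.*

*(ii) If $A\in\mathcal T$ and $0\ne Q(A)\ge0$, then $\operatorname{rank}Q(A)\ge n-2$. If moreover $\delta=0$, then $\operatorname{rank}Q(A)\ge n-1$.*

*(iii) If $\delta>0$ and $n\ge3$, the state has no local symmetry.*

*Proof. Step 1: the state.* Write $n=2r+d$ with $d\in\{0,1\}$. Split $z\in\mathbb C^n$ into $z_1,\dots,z_r\in\mathbb C^2$ and, if $d=1$, a scalar $z_{r+1}$. Below, statements about the index $r+1$ apply only when $d=1$.

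Put $u=[1\ \ i]^\top$ and $U=[u\ \ 2\bar u]$. For $m<j\le r$, put $j'=n+1-j$. These indices run through $r+d+1,\dots,N$ in reverse order. Define an injective map $\tilde F:\mathbb C^n\to(\mathbb C^2)^N$ by $\tilde Fz=x$, where

$$x_j=Uz_j\quad(1\le j\le r),\qquad x_{r+1}=uz_{r+1},\qquad x_{j'}=iUz_j\quad(m<j\le r).$$

Let $\Gamma$ be the Hermitian $n\times n$ matrix, partitioned like $z$, with

$$\Gamma_{11}=\begin{bmatrix}1&\delta\\\delta&1\end{bmatrix},\qquad\Gamma_{jj}=I,\qquad\Gamma_{j1}=\Gamma_{1j}^\dagger=\varepsilon e_1e_1^\top\quad(j\ge2),$$

and all other blocks zero. Here $e_1$ is the first unit vector of the appropriate size. For small $\varepsilon$ and $\delta$ we have $\Gamma>0$, so $\tilde W=\tilde F\Gamma\tilde F^\dagger$ is positive semidefinite of rank $n$.

Note that $UU^\dagger=5I_2+3iJ$ and $uu^\dagger=I_2-iJ$. At $\varepsilon=\delta=0$, each leading principal $2k\times2k$ submatrix of $\operatorname{Im}\tilde W$ is therefore, after a permutation, a direct sum of matrices from the list

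$$3J,\qquad-J,\qquad\begin{bmatrix}3J&-5I_2\\5I_2&3J\end{bmatrix}.$$

These are all invertible. So the leading submatrices remain invertible for small $\varepsilon$ and $\delta$.

Block Gaussian elimination now reduces the skew-symmetric matrix $\operatorname{Im}\tilde W$, by a congruence in $\mathcal T$, to a block diagonal matrix whose blocks are nonzero multiples of $J$. After a diagonal scaling, we obtain an invertible $T\in\mathcal T$ with $T(\operatorname{Im}\tilde W)T^\top=\frac12\Theta$. Then $W=T\tilde WT^\top$ defines a Gaussian state $V_{\varepsilon,\delta}$.

Properties (i)–(iii) are statements about $\mathcal T_W$ and $Q$ that are invariant under this congruence. We therefore work with $\tilde W$ in place of $W$. The implication (5) still holds, since its proof used only $W\ge0$.

*Step 2: the admissible drift matrices.* The range of $\tilde W$ is

$$R=\{x:\ x_{r+1}\in\mathbb Cu,\ \ x_{j'}=ix_j\text{ for }m<j\le r\}.$$

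Suppose $A\in\mathcal T$ and $AR\subseteq R$. Fix $k\le r$ and a real $v\in\mathbb R^2$. Apply $A$ to the vector in $R$ with $x_k=v$, with $x_{k'}=iv$ if $k>m$, and with all other components zero.

The component $A_{r+1,k}v$ is real and lies in $\mathbb Cu$, so $A_{r+1,k}=0$. For $m<j\le r$, comparing real and imaginary parts in $(Ax)_{j'}=i(Ax)_j$ gives

$$A_{j'k}=0,\qquad A_{jk}=\begin{cases}A_{j'k'},&k>m,\\0,&k\le m.\end{cases}$$

The map $j\mapsto j'$ reverses order. So if $j\ne k$ and both exceed $m$, one of $A_{jk}$ and $A_{j'k'}$ lies above the diagonal, and both vanish.

Next apply $A$ to the vector whose only nonzero component is $x_{r+1}=u$. This gives $A_{r+1,r+1}u\in\mathbb Cu$ and $A_{j',r+1}u=0$. The latter implies $A_{j',r+1}=0$, because the block is real.

Thus $A$ is block diagonal, the blocks $A_{11},\dots,A_{rr}$ are arbitrary, $A_{j'j'}=A_{jj}$, and $A_{r+1,r+1}$ is a real combination of $I_2$ and $J$. Conversely, every such $A$ preserves $R$. The dimension is $4r+2d=2n$, which proves (i).

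Expressing the real blocks in the basis $u,2\bar u$ gives $A\tilde F=-\tilde FB$, where $B$ is block diagonal with

$$B_j=\begin{bmatrix}\alpha_j&4b_j\\\bar b_j&\bar\alpha_j\end{bmatrix}\quad(j\le r),\qquad B_{r+1}=\alpha_{r+1},\qquad\alpha_j,b_j\in\mathbb C.$$

Hence $Q(A)=\tilde FS\tilde F^\dagger$ with $S=B\Gamma+\Gamma B^\dagger$. Put $a_j=\operatorname{Re}\alpha_j$. For $j\ge2$,

$$S_{jj}=\begin{bmatrix}2a_j&5b_j\\5\bar b_j&2a_j\end{bmatrix},\qquad S_{j1}=\varepsilon\begin{bmatrix}\alpha_j+\bar\alpha_1&b_1\\\bar b_j&0\end{bmatrix}, \tag{12}$$

and $S_{jk}=0$ for distinct $j,k\ge2$. For $j=r+1$, one sets $b_j=0$ and keeps only the first row of $S_{j1}$ and the first entry of $S_{jj}$. If $\delta=0$, the formula for $S_{jj}$ also holds for $j=1$.

*Step 3: the rank.* Let $0\ne S\ge0$. The trace of $\Gamma_{jj}^{-1}S_{jj}$ is a positive multiple of $a_j$. So $a_j\ge0$, and $a_j=0$ forces the whole $j$th block row and column of $S$ to vanish. For $j\ge 2$, the first entry of $S_{j1}$ has real part $\varepsilon(a_j+a_1)$. Hence if one $a_j$ vanished, all would, and $S$ would be zero. So every $a_j$ is positive.

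Fix $j\ge2$. Since $S_{jj}\ge0$, we have $5|b_j|\le2a_j$. Eliminate the second coordinate of block $j$, if there is one, with the pivot $2a_j$. The remaining coordinate has diagonal entry $s_j=2a_j-25|b_j|^2/(2a_j)$. Its coupling to block $1$ is the row $\varepsilon[\zeta_j\ \ b_1]$, where

$$\zeta_j=\alpha_j+\bar\alpha_1-\frac{5|b_j|^2}{2a_j},\qquad\operatorname{Re}\zeta_j\ge a_j+a_1-\tfrac25a_j>a_1>0. \tag{13}$$

A Schur complement of a positive semidefinite matrix is positive semidefinite. As $\zeta_j\ne0$, this forces $s_j>0$.

We can therefore eliminate all $n-2$ coordinates outside block $1$. This gives $\operatorname{rank}S=n-2+\operatorname{rank}S'$, where

$$S'=S_{11}-\varepsilon^2\sum_{j\ge2}\left(\frac{|b_j|^2}{2a_j}\,e_1e_1^\top+\frac1{s_j}\begin{bmatrix}\bar\zeta_j\\\bar b_1\end{bmatrix}[\zeta_j\ \ b_1]\right).$$

The first claim in (ii) follows.

Now let $\delta=0$. If $n=2$, then $S'=S\ne0$. If $n\ge3$, the sum is nonempty. The two diagonal entries of $S_{11}$ are equal, and $|b_1|\le\frac25a_1<|\zeta_j|$ by (13). So the first diagonal entry of $S'$ is strictly smaller than the second. In both cases $S'\ne0$, which completes (ii).

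*Step 4: local symmetries.* Let $n\ge3$, $\delta>0$ and $Q(A)=0$. By (5), Step 2 applies, and $S=0$. By (12), all $b_j$ vanish, and all $\alpha_j$ equal one purely imaginary number. The upper off-diagonal entry of $S_{11}$ is then $2\delta\alpha_1$, so this number is zero. Hence $B=0$ and $A=0$. ∎

*Proof of Theorem 2.* A Hurwitz $A$ has $Q(A)\ne0$ by (3), so Lemmas 1 and 4(ii) bound $\kappa$ from below. The state $V_{\varepsilon,0}$ has $\kappa\ge N$ if $m=1$. If $m=0$, it is pure and has $\kappa\ge N-1$. Together with Theorem 1, this proves (a) and (b).

For (c), take $m=0$, $\delta>0$ and $V=V_{\varepsilon,\delta}$. The map $Q$ is injective on $\mathcal T$ for this state, and hence for all nearby states. So they have no local symmetry.

Suppose that pure states $V_k\to V$ have $\kappa(V_k)\le N-3$. Choose the drift matrices given by Lemma 1, scale them to norm one, and pass to a convergent subsequence. The limit $A\in\mathcal T$ is nonzero, with $Q(A)\ge0$ and $\operatorname{rank}Q(A)\le N-3$. Also $Q(A)\ne0$ by injectivity. This contradicts Lemma 4(ii). So all pure states near $V$ have $\kappa\ge N-2$, and Theorem 1(c) gives equality. ∎

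### 4.2 Typical pure states and auxiliary oscillators

**Theorem 3.** *Let $N\ge3$. Almost every $N$-mode pure Gaussian state has no local symmetry and satisfies*

$$N-\sqrt{2N-1}\ \le\ \kappa(V)\ \le\ N-2 .$$

*Proof.* On the manifold of pure states, $W$ has constant rank, so the orthogonal projector $\Pi_W$ onto its range depends analytically on the state. The linear maps $A\mapsto Q(A)$ and $A\mapsto(I-\Pi_W)AW$ on $\mathcal T$ therefore have their maximal ranks outside a null set. By Lemma 4(i), Lemma 4(iii) and (11), almost every pure state has no local symmetry and has $\dim\mathcal T_W=2N$. Theorem 1(c) gives the upper bound.

Fix an integer $K$ with $0\le K<N-\sqrt{2N-1}$. Let $\mathcal S$ be the set of pure states with $\dim\mathcal T_W=2N$ and $\kappa(V)\le K$. We show that $\mathcal S$ is a null set. All sets and maps below are semialgebraic, so their dimensions can be counted through fibres and images [17].

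Let $\mathcal W$ be the set of matrices $TWT^\top$ with $V\in\mathcal S$ and $T\in\mathcal T$ invertible. The imaginary part $\frac12T\Theta T^\top$ determines $T$ up to a symplectic factor in $\mathcal T$. Such a factor is block diagonal, so these factors form a group of dimension $3N$. Given $T$, the matrix $TWT^\top$ determines $V$. Hence

$$\dim\mathcal W\ge\dim\mathcal S+2N(N+1)-3N.$$

On the other hand, by Lemma 1 and (5), each $\tilde W\in\mathcal W$ is the unique solution of a Lyapunov equation $A\tilde W+\tilde WA^\top=-\tilde Q$ specified by three pieces of data:

- A subspace $R\subset\mathbb C^{2N}$ isomorphic to $\mathbb C^N$, for which $\{A\in\mathcal T:AR\subseteq R\}$ has dimension $2N$. Such subspaces have at most $2N^2$ parameters.
- A Hurwitz matrix $A$ in that space, scaled so that $\operatorname{tr}A=-1$. This has $2N-1$ parameters.
- A matrix $\tilde Q\ge0$ of rank at most $K$ with range in $R$. This has $N^2-(N-K)^2$ parameters.

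So $\dim\mathcal W\le3N^2+2N-1-(N-K)^2$. Comparing the two bounds gives

$$\dim\mathcal S\le N^2+N+(2N-1)-(N-K)^2<N^2+N .$$

Thus $\mathcal S$ is a null set. ∎

For $N=3$ and $N=4$ the two bounds determine $\kappa$: almost every pure state needs exactly one channel and exactly two channels, respectively. There are only finitely many orders of the modes, so Theorem 3 also holds when the designer may choose the order.

For pure targets, the lower bounds cannot be avoided by inserting further oscillators.

**Proposition 1.** *Suppose that a $K$-channel cascade of any length generates a Gaussian state whose restriction to some $N$ of the oscillators is a pure state $V$. Then $\kappa(V)\le K$, with these oscillators kept in their original order.*

*Proof.* Let $W'$ and $A'$ be the matrices of the long cascade. The matrix $W$ is a principal submatrix of $W'\ge0$. So the block of $W'$ that couples the chosen modes to the others annihilates $\ker W$. This block is real, so it also annihilates $\overline{\ker W}$. The two spaces meet only in $0$ because $V>0$, and each is isomorphic to $\mathbb C^N$. They therefore span $\mathbb C^{2N}$, and the coupling block is zero.

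Let $A$ be the principal submatrix of $A'$ on the chosen modes. It is block lower triangular, and it is Hurwitz because its diagonal blocks are among those of $A'$. As the coupling block vanishes, $Q(A)$ is a principal submatrix of $-(A'W'+W'A'^\top)$. So it is positive semidefinite of rank at most $K$, and Lemma 1 applies. ∎

## 5. Conclusion

We have determined the worst-case number of vacuum channels needed to generate an $N$-mode Gaussian state by a cascade in a prescribed order. It is $N$ for arbitrary states, $N-1$ for pure states with $N\ge2$, and $N-2$ for pure states without local symmetry with $N\ge3$. The first bound is achieved by solving a semidefinite program. For $N\ge3$, almost every pure state needs at least $N-\sqrt{2N-1}$ channels, in any order and with any number of auxiliary oscillators.

Two questions remain open. The mixed states in Theorem 2(a) are special, and we do not know whether $N-1$ channels suffice for all mixed states without local symmetry. We have also not determined the exact worst case when the order of the oscillators may be chosen freely.

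## Appendix

Here we prove Lemma 3(ii), which is due to Friedland and Loewy [13].

Choose a subspace of dimension $2n-1$ among the traceless members of $\mathcal L$, and let $\mathbb S^{2n-2}$ be its unit sphere. If some $X\in\mathbb S^{2n-2}$ has a multiple largest eigenvalue, then $\lambda_{\max}(X)I_n-X$ is the required matrix.

Otherwise, the top eigenspaces form a complex line bundle over $\mathbb S^{2n-2}$. This bundle is trivial because $2n-2\ge4$. Let $x(X)$ be a continuous unit section. Since $X$ is not scalar, $x(X)$ is orthogonal to $x(-X)$. The vectors $x(X)+x(-X)$ and $x(X)-x(-X)$ are therefore nonzero and orthogonal. The first is even in $X$ and the second is odd.

These vectors span a subbundle of the trivial bundle $\mathbb C^n$ over $\mathbb{RP}^{2n-2}$. As a real bundle, it is the sum of two trivial lines and two copies of the tautological line bundle. Its complement has real rank $2n-4$ and total Stiefel–Whitney class

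$$(1+w)^{-2}=1+w^2+\cdots+w^{2n-2},$$

where $w$ generates the mod 2 cohomology ring. But $w^{2n-2}\ne0$, while the classes of a bundle vanish in degrees above its rank. This is a contradiction. ∎
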